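# How Far Stochastic Screening Can Raise the Density of Directed Diffusion Limited Aggregation on a Cayley Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove matching upper and lower bounds on the saturation density of directed aggregation with stochastic screening, a problem posed by Majumdar. The tree is binary with $l$ levels, each site has a fixed capacity $b$, and a particle bypasses a full site with probability $p$. We find the leading asymptotics of the density as $l\to\infty$, uniformly in $p<1$. For fixed $p$, the stretched exponential density of the fully screened model improves only by the factor $1/(1-p)$. The density stays away from zero exactly when $1-p=O(2^{-\sqrt{2l/b}})$. On the way to this threshold the prefactor has infinitely many transitions, and at the threshold the density oscillates log-periodically in $l$. Beyond it we determine the mean vacant fraction up to powers of $l$. The upper bounds on the density hold for arbitrary site-dependent left-right hopping probabilities.

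## I. Introduction

Clusters grown by diffusion limited aggregation [1] are sparse because their exposed parts intercept the particles that could fill the interior. The directed model (DDLA) of Bradley and Strenski [2] isolates this screening. Particles descend a binary tree at random, and one occupied site is enough to cut off its sister's whole subtree. On a tree with $l$ levels the final density is roughly $2^{-\sqrt{2l}}$. This follows from the work of Aldous and Shields on digital search trees [3], and Hastings and Halsey explained it by the rare growth of a thin needle from a leaf [4]. Majumdar [5] allowed $b$ particles per site and obtained $2^{-\sqrt{2l/b}}$ by a nonrigorous traveling front argument.

The fully screened model with $b=1$ is now well understood. After the first bounds of Thacker and Volkov [6], Janson and Thacker [7] used results of Drmota, Fuchs, Hwang and Neininger [8] to locate the number of particles within relative error $O(l^{-1/2})$ in probability. Cooper and Frieze [9] found its order of magnitude on $d$-ary trees.

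How much denser can the aggregate become if screening is imperfect? Bradley and Strenski used a mapping between models to show that an adhesion probability is irrelevant over an interval of values [2]. Majumdar [5, Sec. VI] proposed a stochastic screening model that interpolates between DDLA and complete filling, and asked for the statistics of its density. We know of no earlier solution.

The model, written for general $b$, is as follows. The tree has $V_l=2^l-1$ sites, and a site holding $b$ particles is *full*. Particles enter at the root one at a time. A particle stops at a leaf, and at any other site it obeys these rules:

- If neither daughter is full, it moves to a uniformly chosen daughter.
- If exactly one is full, it moves to the other with probability $p$ and stops with probability $\varepsilon=1-p$.
- If both are full, it stops.

Let $n_l$ be the number of particles when the root becomes full. Put $\phi_l=n_l/(b2^l)$ and $\rho_l=\langle n_l\rangle/(bV_l)$, so that the density of Ref. [5] is $b\rho_l$. Define

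$$k=\sqrt{2l/b},\qquad x=2^{k+1/2}\varepsilon,\qquad a=\log_2(1/\varepsilon),\qquad I(y)=y-1-\ln y, \tag{1}$$

$$R_h=2^{-h}\min_{0<y\le1}\Big[V_hy+\frac{k}{ex}\,e^{V_hI(y)/k}\Big],\qquad R=\inf_{h=1,2,\dots}R_h . \tag{2}$$

The term $R_h$ describes a subtree of height $h$ that fills unusually early and then launches a needle towards the root.

**Theorem 1.** *For each $b\ge1$ there is a constant $C$ such that, for all large $l$ and uniformly in $0\le p<1$,*

$$\big\langle\,|\phi_l/R-1|\,\big\rangle\le C\,l^{-1/2}\ln^2 l. \tag{3}$$

Here $p$ may depend on $l$. If $a/k\to\alpha\in[0,1)$, we shall deduce that

$$\rho_l\sim\frac{\sqrt{l/b}\;2^{-\sqrt{2l/b}}}{e\,(1-p)}\ \min_{h\ge1}2^{(1-\alpha)(2^h-1)-h}. \tag{4}$$

For fixed $p$ the last factor is $1$. In particular, the case $p=0$ proves Majumdar's law for every $b$ and supplies its prefactor. The last factor has a corner at each of $\alpha=\frac12,\frac34,\frac78,\dots$.

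If instead $x$ is held fixed, then

$$\rho_l=\Psi_x(\log_2k)+o(1),\qquad \min\Psi_x=\frac{\ln(1+x)}{x},\qquad \max\Psi_x<1, \tag{5}$$

where $\Psi_x$ is continuous, nonconstant and of period one. Thus $\rho_l$ has no limit at the threshold. Beyond the threshold, a second stretched exponential appears in the vacant fraction.

**Theorem 2.** *For each $b\ge 1$ there is a constant $C$ such that, for all large $l$ and uniformly in $0<\varepsilon\le2^{-k}$,*

$$l^{-C}\le\frac{1-\rho_l}{v_l}\le l^{C},\qquad v_l=\begin{cases}\varepsilon\,2^{\sqrt{2(l-2a)/b}},&a\le l/2,\\ \varepsilon^b\,2^{(b-1)l/2},&a\ge l/2.\end{cases} \tag{6}$$

We borrow the continuous time description from Refs. [3,7] and the needle picture from Ref. [4]. The new difficulty is that the recursion contains a quadratic term that cannot be neglected ahead of the front.

Section II derives the recursion. Sections III and IV prove the two halves of Theorem 1, and Section V deduces Eqs. (4) and (5). Section VI proves Theorem 2, Section VII treats biased hopping, and Section VIII concludes. One Laplace transform estimate is left to the Appendix.

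## II. The Recursion Relations and the Variational Formula

Throughout, $l$ is large, and constants depend on $b$ but not on $p$. We write $u_+=\max(u,0)$, with $u_+^0=\mathbf 1_{u>0}$, and $\preceq$ for stochastic order. A prime on $N$, $T$, $Y$, $X$ or $W$ denotes an independent copy.

We have $n_1=b$. In a tree of height $j\ge2$, the two subtrees need $N$ and $N'$ particles, distributed as $n_{j-1}$. In one sequence of fair coin tosses, let $\tau$ be the index of the $N$th head and $\tau'$ that of the $N'$th tail. Let $\Gamma$ be, independently, the number of trials needed for $b$ successes of probability $\varepsilon$.

After $\min(\tau,\tau')$ particles, one daughter is full and the other needs $D=N+N'-\min(\tau,\tau')$ more. The root then fills after a further $\min(\Gamma,D+b)$ particles. Hence

$$n_j\overset{d}{=}\min\{\tau+\Gamma,\ \tau'+\Gamma,\ N+N'+b\}. \tag{7}$$

By induction, $n_j$ is stochastically increasing in $p$.

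Now let the particles arrive as a Poisson process of unit rate, and let $T_j$ be the arrival time of particle $n_j$. Heads and tails form independent Poisson processes of rate $1/2$. Particles $\tau$ and $\tau'$ therefore arrive at times $2T$ and $2T'$, with $T$ distributed as $T_{j-1}$. Let $G$ be an independent sum of $b$ unit exponentials. A minimum equals one of its arguments, so as measures

$$\mathrm{law}(T_j)\le2\,\mathrm{law}(2T+G/\varepsilon)+\mathrm{law}(T+T'+G). \tag{8}$$

Put $Y_j=T_j/(b2^j)$ and $r_j=b\varepsilon2^j$. Equation (7) also gives

$$\min(Y_{j-1},Y'_{j-1})\preceq Y_j\preceq\min(Y_{j-1},Y'_{j-1})+G/r_j. \tag{9}$$

Given $n_l$, the time $T_l$ has mean and variance $n_l$. Thus $\langle Y_l\rangle=\langle\phi_l\rangle$ and $\langle|Y_l-\phi_l|\rangle\le2^{-l/2}$. Also $0\le\rho_l-\langle\phi_l\rangle\le2^{-l}$.

*A comparison process.* Fix $h\le J\le l$. Let $\hat Y_h$ be a sum of $bV_h$ unit exponentials divided by $b2^h$. For $j>h$ let $\hat Y_j=\min(\hat Y_{j-1},\hat Y'_{j-1})+G/r_j$. Since $n_h\le bV_h$, Eq. (9) gives $Y_l\preceq\hat Y_l$.

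Follow the path from the root to the smallest of the $2^{l-J}$ copies of $\hat Y_J$. The terms $G/r_j$ on this path have total mean at most $b/r_J$. Applying the increasing Lipschitz function $u\mapsto\min(1,(u-t)_+)$ and using $\phi_l\le1$, we obtain for $t\ge0$

$$\langle(\phi_l-t)_+\rangle\le\exp\big[-2^{l-J}P(\hat Y_J\le t)\big]+b/r_J+2^{-l/2}. \tag{10}$$

*The needle weight.* For $j\le J$ and $m=J-j$, define

$$A_j(u)=2^{l-j}\Big(\prod_{i=j+1}^Jr_i^b\Big)\frac{u_+^{bm}}{(bm)!}=2^{b(k-m)^2/2-j}\,\frac{(bx2^ju)_+^{bm}}{(bm)!}. \tag{11}$$

The second equality follows from $l=bk^2/2$ and $\prod r_i=r_j^m2^{m(m+1)/2}$.

*Properties of $R$.* For $\sigma>0$, the inequalities $e^{u-1}\ge u$ and $\sigma y+I(y)\ge\ln(1+\sigma)$ give

$$\psi_h(\sigma):=V_h\ln(1+\sigma)+k\ln(\sigma/x)\le2^h\sigma R_h. \tag{12}$$

The minimum in Eq. (2) is attained at an interior point $y=1/(1+\sigma_h)$. Differentiating there, and substituting the result into $\psi_h$ and $R_h$, gives

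$$\sigma_h=ex\,e^{-V_hI(y)/k}\le ex,\qquad \psi_h(\sigma_h)=2^h\sigma_hR_h=k+\frac{V_h\sigma_h}{1+\sigma_h}\ge k. \tag{13}$$

Let $g=\ln(1+x)/x$. Since $x\le2^{k+1/2}$, we have $xg\le k$ and $g\ge2^{1-k}$. We claim that

$$g/2\le R\le\min(1,2g). \tag{14}$$

Taking $\sigma=x$ in Eq. (12) gives $R_h\ge(1-2^{-h})g$. Taking $y=1$ and $h\to\infty$ in Eq. (2) gives $R\le1$. Finally take $y=1/(1+x)$, for which $I(y)=x(g-y)\le k$, and the largest $h$ with $V_hI(y)\le k$. Then $2^{-h}k<2I(y)$, so $R_h\le y+2(g-y)\le2g$.

Set $H=\lceil6\log_2k\rceil$. We also have

$$R_h\ge1-O(1/k)\qquad\text{if }h>H\text{ or }x\le1/k. \tag{15}$$

For $h>H$, take $\sigma=1/k$ in Eq. (12). For $x\le1/k$, use $R_h\ge k/(ex2^h)$ when $2^h\le k$, and $R_h\ge(1-2^{-h})g$ otherwise.

In the next two sections $\delta=C_0k^{-1}\ln^2k$, with $C_0$ a large constant. The constants in the terms $O(\ln k)$ and $O(\ln^2k)$ do not depend on $C_0$.

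## III. Upper Bound on the Density

If the infimum in Eq. (2) is not attained at any $h\le H$, then Eq. (15) and $\phi_l\le1$ already give the upper bound. Suppose therefore that $R=R_h$ with $h\le H$. Let $y$ be the minimizer, and put

$$\Theta=V_hI(y)/k,\qquad t_0=2^{-h}V_hy,\qquad z=(1+\delta)2^{-h}\frac{k}{ex}e^{\Theta}.$$

Then $t_0+z\le(1+\delta)R$. Since $R\le2g\le2k/x$, we have $0\le\Theta=O(\ln k)$, and hence $\log_2(r_hz)=-k+O(\ln k)$. Choose $J$ so that $k\le r_Jz<2k$. Then $m=J-h=k+O(\ln k)$.

The probability $P_0=P(\hat Y_h\le t_0)$ is at least the probability that a Poisson variable of mean $bV_hy$ equals $bV_h$. From $n!\le e\sqrt n\,(n/e)^n$,

$$P_0\ge e^{-bk\Theta}/(e\sqrt{bV_h}). \tag{16}$$

Define functions on $[0,\infty)$ by letting $f_h\equiv P_0$, and letting $f_j$ be the convolution of $2f_{j-1}-f_{j-1}^2$ with the density of $G/r_j$. By induction, $f_j$ is nondecreasing and $P(\hat Y_j\le t_0+u)\ge f_j(u)$.

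We have $f_j(z)\le2r_jz\,f_{j-1}(z)$. Thus, for $1\le i\le m$,

$$\log_2f_{h+i}(z)\le i\,[\,i/2-k+O(\ln k)\,]\le-k/3 .$$

It follows that $2f_j-f_j^2\ge2(1-2^{-k/3})f_j$ on $[0,z]$ for $h<j\le J$. At the first step we use $2f_h-f_h^2\ge f_h$. With $G_j$ independent copies of $G$, this yields

$$f_J(z)\ge2^{m-2}P_0\,P\Big(\sum_{j=h+1}^JG_j/r_j\le z\Big).$$

The last probability is the integral of a product of $bm$ exponential densities over a simplex of volume $z^{bm}/(bm)!$. Each coordinate has mean $z/(bm+1)$ on this simplex. By Jensen's inequality, the exponential factor averages to at least $\exp[-bz\sum r_j/(bm+1)]\ge e^{-5}$. Therefore

$$2^{l-J}P(\hat Y_J\le t_0+z)\ge\tfrac14e^{-5}P_0A_h(z)\ge e^{\delta k/2-O(\ln^2k)}.$$

In the last step we used Eqs. (11) and (16), the identity $bx2^hz=(1+\delta)(bk/e)e^\Theta$, and the same bound on factorials.

For $C_0$ large, the right side exceeds $k^2$. Since $b/r_J\le bz/k=O(R/k)$ and $R\ge2^{-k}$, Eq. (10) gives

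$$\langle(\phi_l-R)_+\rangle=O(\delta R). \tag{17}$$

## IV. The Matching Lower Bound

We must show that no other shape of cluster, however branched, reaches the root appreciably sooner. By Eq. (15) and monotonicity in $p$, it suffices to treat $x\ge1/k$. In this section $J=H+\lceil k\rceil$, and for $H\le j\le J$ we set

$$\gamma=\frac{\delta R}{\lceil k\rceil},\qquad t_j=(1-\delta)R-(j-H)\gamma,\qquad Z_j=\langle A_j(t_j-Y_j)\rangle .$$

Then $t_J=(1-2\delta)R$, and Eq. (9) gives $P(Y_l<t_J)\le2^{l-J}P(Y_J<t_J)=Z_J$. We first bound $Z_H$, and then show that $Z_j$ hardly grows.

*The lowest $H$ levels.* Iterate Eq. (8), and sort the terms by the largest number $d$ of uses of its first summand along any branch. The Appendix shows that this gives $\mathrm{law}(T_H)\le\sum_{d=0}^{H-1}\nu_{H,d}$, where for $s\ge x4^{-H}/k$

$$\int e^{-st}\,\nu_{H,d}(dt)\le4^H\beta^d(1+2^ds)^{-bV_{H-d}},\qquad\beta=2^{-bk}k^{O(1)}. \tag{18}$$

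We choose a different $s$ for each $d$. With $h=H-d$, take

$$\sigma=\max(\sigma_h,\ x2^{-H}/k),\qquad s=2^{-d}\sigma .$$

Use Eq. (11) and the inequality $u_+^n/n!\le s^{-n}e^{su}$. The contribution of $\nu_{H,d}$ to $Z_H$ is at most

$$2^{b/2}(x/s)^{b\lceil k\rceil}e^{b2^h\sigma t_H}\,4^H\beta^d(1+\sigma)^{-bV_h}\le e^{O(\ln^2k)}\,e^{-b[\psi_h(\sigma)-2^h\sigma t_H]}.$$

Here we used $(2^{b\lceil k\rceil}\beta)^d=e^{O(\ln^2k)}$ and $x/\sigma\le k2^H$.

If $\sigma=\sigma_h$, Eq. (13) and $t_H\le(1-\delta)R_h$ show that the square bracket is at least $\delta k$. Otherwise $\psi_h(\sigma)\ge\psi_h(\sigma_h)\ge k$, while $2^h\sigma t_H\le xR/k\le2$. The bracket is then at least $k-2\ge\delta k$. Summing over $d$, we find $Z_H\le1/k$ for $C_0$ large.

*The remaining levels.* Since $x\ge1/k$, Eq. (14) gives $xR\ge1/(4k)$. Hence $x2^H\gamma\ge k^3$ and $r_J\gamma\ge bk^3/2$. For $H\le j<J$ and $m=J-j$, Eq. (11) now gives

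$$A_j(\gamma)\ge2^{b(k-m)^2/2-2k}(k^3/m)^{bm}\ge2^{bm}. \tag{19}$$

For the last inequality, the factor $2^{-2k}$ is absorbed by $2^{b(k-m)^2/2}$ if $m<k/2$, and by $(k^3/2m)^{bm}$ otherwise.

Fix $H<j\le J$, and put $X=t_{j-1}-Y_{j-1}$ and $q=b(J-j)$. Write $A_j(u)=c_ju_+^q$, so that $c_{j-1}=2c_jr_j^b\,q!/(q+b)!$. By Eq. (8),

$$Z_j\le2\langle A_j(X-G/r_j)\rangle+\big\langle A_j\big(\tfrac12(X+X')-\gamma\big)\big\rangle. \tag{20}$$

The density of $G/r_j$ at $u$ is at most $r_j^bu^{b-1}/(b-1)!$. Integrating over $u$ shows that the first term is at most $Z_{j-1}$.

In the second term we may assume $X\ge X'$, at the cost of a factor $2$. The argument of $A_j$ can be positive only if $X>\gamma$. It is at most $X/2$ if $X'\le\gamma$, and at most $X$ in any case. The second term is therefore at most

$$2c_j\gamma^{-b}\langle X_+^{q+b}\rangle\,\big[2^{-q}+P(X'>\gamma)\big].$$

Markov's inequality and Eq. (19) give $P(X'>\gamma)\le2^{-q}Z_{j-1}$. Moreover $r_j^b=2^{-q}r_J^b$, so $2c_j\le2^qc_{j-1}(2bk/r_J)^b$. Altogether,

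$$Z_j\le Z_{j-1}\big[1+4k^{-2}(1+Z_{j-1})\big].$$

Starting from $Z_H\le1/k$, this gives $Z_J\le2/k$. Consequently

$$\langle(R-\phi_l)_+\rangle\le2\delta R+2R/k+2^{-l/2}=O(\delta R). \tag{21}$$

Equations (17) and (21) prove Theorem 1.

## V. The Sequence of Transitions and the Log-Periodic Crossover

By Theorem 1, $\rho_l\sim R$, so it remains to evaluate $R$.

Suppose first that $a/k\to\alpha\in[0,1)$, so that $\ln x\sim(1-\alpha)k\ln2$. For fixed $h$, the minimizer satisfies $I(y)=\ln(1+\sigma_h)+O(1)=O(k)$. Equation (13) then shows in turn that $\sigma_h$ is of order $x$, that $I(y)/k\to(1-\alpha)\ln2$, and that

$$R_h\sim\frac{k}{ex}\,2^{(1-\alpha)V_h-h}.$$

To exclude large $h$, take $\sigma=\eta x$ in Eq. (12), which gives

$$R_h\ge\frac{k}{\eta x}\Big[\frac{\ln(1+\eta x)}{2k}-2^{-h}\ln\frac1\eta\Big].$$

For a small fixed $\eta$ and large $l$, this exceeds $k/x>R_1$ for all $h$ above a fixed value. This proves Eq. (4). The height $h$ is optimal there for $1-2^{1-h}\le\alpha\le1-2^{-h}$.

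Next fix $x$. Then $R_h=(1-2^{-h})\Phi(V_h/k)$, where

$$\Phi(t)=\min_{0<y\le1}\Big[y+\frac{e^{tI(y)-1}}{xt}\Big].$$

The function $\Phi$ is continuous, tends to infinity as $t\to0$, and tends to $1$ as $t\to\infty$. Define $\Psi_x(u)=\inf_{h\in\mathbb Z}\Phi(2^{h-u})$, and let $y_*=1/(1+x)$.

For every $u$, some $t=2^{h-u}$ has $tI(y_*)\in[\ln2,2\ln2]$. Using $I(y_*)=x(g-y_*)$ and $g\le(1+y_*)/2$, we get

$$\Psi_x(u)\le y_*+\frac{2}{e\ln2}(g-y_*)<\min(1,\,1.07g).$$

Hence only $t$ in a compact subset of $(0,\infty)$ matters. It follows that the infimum is attained, that $\Psi_x$ is continuous, and that $R=\Psi_x(\log_2k)+o(1)$.

On the other hand, $e^{u-1}\ge u$ gives $\Phi(t)\ge\min_y[y+I(y)/x]=g$, with equality exactly when $tI(y_*)=1$. Thus $\Psi_x$ equals $g$ at exactly one point in each period. This proves Eq. (5). The fractional parts of $\log_2k$ are dense in $[0,1]$, so $\rho_l$ does not converge.

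Combining Eqs. (5) and (14) with monotonicity in $p$, we conclude for every sequence $p=p_l<1$ that

$$\rho_l\to0\iff x\to\infty,\qquad\qquad\rho_l\to1\iff x\to0. \tag{22}$$

These formulas also mark the limit of linearization in this model. Dropping the quadratic term of Eq. (8) leaves only needles that start from a leaf, which is the term $R_1$. That term gives the correct prefactor for $\alpha\le1/2$ and a wrong one for $1/2<\alpha<1$. At $x=k$ it gives $R_1\ge1/(2e)$, although the true density tends to zero.

## VI. The Vacant Fraction Beyond the Threshold

Assume $a\ge k$. Let $W_j=bV_j-n_j$ and $\theta_j=(\varepsilon2^{j/2})^b$. Equation (7) becomes

$$W_{j+1}\overset d=\max\{W_j+W_j',\ U+b-\Gamma,\ U'+b-\Gamma\}, \tag{23}$$

with $U=2bV_j-\tau$ and $U'=2bV_j-\tau'$.

*Lower bound.* Equation (23) shows that $2^{-j}\langle W_j\rangle$ is nondecreasing. Apply it at the root of a tree of height $j=\min(l,\lfloor2a\rfloor)$. There $\tau$ is at most the index of head number $bV_{j-1}$, so the central limit theorem gives $P(U\ge2\cdot2^{j/2})\ge c>0$. Independently, $P(\Gamma\le2^{j/2})\ge c\theta_j$, because $\varepsilon2^{j/2}\le1$. Therefore

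$$1-\rho_l\ge c'2^{-j/2}\theta_j.$$

For $a\ge l/2$ this is the required bound. For $a<l/2$ it is of order $\varepsilon$, which suffices if $\kappa=\sqrt{2(l-2a)/b}$ is less than $2\log_2l+2$.

In the remaining case put

$$m=\lfloor\kappa-2\log_2l\rfloor\ge2,\qquad h=2(\lceil a\rceil-m),\qquad J=h+m,\qquad u=2^{-h/2}.$$

Then $h\ge4\log_2l$, $J\le2a<l$, and $r_{h+i}u\ge b2^{i-m}$. By the central limit theorem, $P(\hat Y_h\le1-5u)\ge c$.

Consider one path from height $h$ to height $J$. Each of the $b$ exponential delays at height $h+i$ is at most $u/(bm)$ with probability at least $2^{i-m}/(2m)$. Since $l-J\ge b\kappa^2/2$,

$$2^{l-J}P(\hat Y_J\le1-4u)\ge c\,\big[2^{(\kappa^2-m^2)/2}(2m)^{-m}\big]^b\ge c\Big(\frac{l^2}{2m}\Big)^{bm}\ge l .$$

Also $b/r_J\le u$ and $2^{-l/2}\le u/2$. Equation (10) now yields $1-\rho_l\ge u\ge\varepsilon2^\kappa/(4l^2)$.

*Upper bound.* In Eq. (23), $U\le2W_j+\xi$, where $\xi=(2N-\tau)_+$. Hoeffding's inequality gives $P(\xi\ge t\mid N)\le e^{-t^2/(4N)}$. Hence $\|\xi\|_s\le2\sqrt{sb2^j}$ for $s\ge1$, where $\|\cdot\|_s$ is the $L^s$ norm.

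For an integer $U\ge1$ we have $P(\Gamma<U+b)\le\binom{U+b-1}{b}\varepsilon^b\le(\varepsilon U)^b$. Since $\Gamma\ge b$, it follows for integers $q\ge1$ that

$$\langle W_{j+1}^q\rangle\le\langle(W_j+W_j')^q\rangle+2\varepsilon^b\langle(2W_j+\xi)^{q+b}\rangle.$$

Put $B=(bl)^2$ and $w_j(q)=\langle W_j^q\rangle/(B2^{j/2})^q$. Convexity gives $(u+v)^s\le eu^s+s^sv^s$ for $u,v\ge0$ and $s\ge2$. For $s=q+b\le bl$ we also have $s\|\xi\|_s\le2B2^{j/2}$. Thus

$$w_{j+1}(q)\le2^{-q/2}\sum_{i=0}^q\binom qiw_j(i)w_j(q-i)+2(2B)^b\theta_j2^{q/2}\big[e\,w_j(q+b)+1\big]. \tag{24}$$

Let $K=8(2B)^b+1$, and let $Q$ be the largest integer at most $l+1$ with $(lK)^2\theta_Q\le1$. We claim that

$$w_j(q)\le jK\theta_j2^{q/2}\le1\qquad\text{for }1\le q\le b(Q-j). \tag{25}$$

The second inequality holds because $\theta_j2^{q/2}\le\theta_Q$. The first holds for $j=1$ because $W_1=0$. For the induction step, take $q\le b(Q-j-1)$ in Eq. (24).

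- The terms $i=0,q$ contribute at most $\sqrt2\,w_j(q)\le jK\theta_{j+1}2^{q/2}$.
- The other terms of the sum contribute at most $(jK\theta_j2^{q/2})^2\le\theta_j2^{q/2}$.
- The last term is at most $(K-1)\theta_j2^{q/2}$.

This proves Eq. (25).

If $Q=l+1$, then $a>l/2$. Equation (25) with $j=l$ and $q=1$ gives $1-\rho_l\le l^{O(1)}2^{-l/2}\theta_l=l^{O(1)}v_l$.

Otherwise $Q\le l$ and $Q=2a-O(\ln l)$. Take $m=\lfloor\sqrt{2(l-Q)/b}\rfloor+1$, $q=bm$ and $j=Q-m$. Here $j\ge1$ because $a\ge k$. Write

$$1-Y_j=\frac{b+W_j+(n_j-T_j)}{b2^j}.$$

The lower tail of the gamma distribution satisfies $P(n_j-T_j\ge t\mid n_j)\le e^{-t^2/(2n_j)}$. Together with Eq. (25), this gives $\|(1-Y_j)_+\|_q\le l^{O(1)}2^{-j/2}$. By Eq. (9), $1-Y_l$ is stochastically at most the maximum of $2^{l-j}$ copies of $1-Y_j$. Therefore

$$1-\rho_l\le l^{O(1)}2^{(l-j)/q-j/2}\le l^{O(1)}2^{m-Q/2}\le l^{O(1)}\varepsilon\,2^{\sqrt{2(l-2a)_+/b}}.$$

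For $a\le l/2$ this is the required bound. If $a>l/2$, then $Q\le l$ forces $a=l/2+O(\ln l)$, so $\varepsilon\le l^{O(1)}v_l$. This completes the proof of Theorem 2.

## VII. The Model with Biased Hopping

One might try to raise the density by also tuning the walk. Give each site its own probability $\pi\in(0,1)$ of choosing the left daughter when neither daughter is full.

Let $S_j(t)=P(\hat Y_j>t)$ for the unbiased comparison process. This function is obtained from $\mathbf 1_{t<0}$ by repeated squaring and convolution with exponential densities. Convolutions of log-concave functions are log-concave [10], so $S_j$ is log-concave. In particular,

$$S_j(2\pi t)\,S_j(2(1-\pi)t)\le S_j(t)^2. \tag{26}$$

With bias, the minimum in the upper bound of Eq. (9) is taken over $Y_{\rm left}/(2\pi)$ and $Y_{\rm right}/(2(1-\pi))$, which are independent. The bound $Y_h\preceq\hat Y_h$ uses only the capacity of the subtree. Equation (26) and induction therefore give $Y_l\preceq\hat Y_l$ for every choice of the biases. Thus Eqs. (10) and (17) remain valid.

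The lower bound on $1-\rho_l$ in Eq. (6) remains valid too. In its first step, use at each site the daughter chosen with probability at least $1/2$, and sum the vacancies over the subtrees of height $j$. Its second step uses only Eq. (10).

No choice of directed hopping probabilities can therefore improve the leading asymptotics of the density.

## VIII. Conclusions

For fixed $p<1$, stochastic screening improves the density of the $b$-DDLA model by a constant factor and leaves its stretched exponential decay intact. The decay disappears only when the probability of screening is itself as small as $2^{-\sqrt{2l/b}}$. The density is determined by a needle standing on a filled subtree. The height of that subtree is an integer, which produces both the transitions in Eq. (4) and the oscillations in Eq. (5). We leave two questions open.

*Fluctuations:* Equation (3) bounds the relative fluctuations by $O(l^{-1/2}\ln^2l)$ for all $p<1$. For $b=1$ and $p=0$, the bound in probability of Ref. [7] is smaller by the logarithmic factor. We have not determined the limiting distribution in the crossover regime.

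*The prefactor of the vacant fraction:* Theorem 2 leaves a power of $l$ undetermined. It is natural to ask whether a variational formula like Eq. (2) gives the exact prefactor there too.

## Appendix: The Bound on the Laplace Transforms

We define measures $\nu_{j,d}$ for $0\le d<j$, and take them to be zero for other $d$. Let $\nu_{1,0}=\mathrm{law}(G)$ and

$$\nu_{j+1,d}=2\,\tilde\nu_{j,d-1}*\mathrm{law}(G/\varepsilon)+\sum_{\max(d',d'')=d}\nu_{j,d'}*\nu_{j,d''}*\mathrm{law}(G),$$

where the tilde denotes the image under $t\mapsto2t$. Equation (8) and induction give $\mathrm{law}(T_j)\le\sum_d\nu_{j,d}$.

The Laplace transforms $\Lambda_{j,d}$ of these measures satisfy $\Lambda_{j,0}(s)=(1+s)^{-bV_j}$ and, for $d\ge1$,

$$\Lambda_{j+1,d}(s)\le2\Big(\frac{\varepsilon}{\varepsilon+s}\Big)^b\Lambda_{j,d-1}(2s)+2\Lambda_{j,d}(s)\sum_{d'=0}^d\frac{\Lambda_{j,d'}(s)}{(1+s)^b}. \tag{A1}$$

Let $s_0=x4^{-H}/k$ and $\beta=2(\varepsilon/s_0)^b=2^{-bk}k^{O(1)}$. We prove by induction on $j\le H$ that

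$$\Lambda_{j,d}(s)\le4^j\beta^d(1+2^ds)^{-bV_{j-d}}\qquad(s\ge s_0,\ 0\le d<j). \tag{A2}$$

The case $d=0$ is clear. For $1\le d\le j$, the first term of Eq. (A1) is at most

$$M=4^j\beta^d(1+2^ds)^{-bV_{j+1-d}}.$$

The second term vanishes if $d=j$. For $d'\le d<j$, the bound $1+2^{d'}s\le2^{d'}(1+s)$ and Bernoulli's inequality give

$$(1+s)^{-1}(1+2^{d'}s)^{-V_{j-d'}}\le2^{d'}(1+2^{d'}s)^{-2^{j-d'}}\le2^{d'}(1+2^ds)^{-2^{j-d}}.$$

We use the exact value of $\Lambda_{j,0}$, and Eq. (A2) for $d'\ge1$. The sum in Eq. (A1) is then at most

$$\Big[1+4^H\sum_{d'\ge1}(2^b\beta)^{d'}\Big](1+2^ds)^{-b2^{j-d}}\le\tfrac32(1+2^ds)^{-b2^{j-d}},$$

since $4^H\beta\to0$. As $V_{j-d}+2^{j-d}=V_{j+1-d}$, the second term of Eq. (A1) is at most $3M$. The total is at most $4M$, which completes the induction. The case $j=H$ is Eq. (18).
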